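\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}{Example}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Desc}{\mathrm{Desc}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{Graphical models with heavy-tailed factors observed through multiplicative errors of unknown law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive, regularly varying vector is observed only after each coordinate has been multiplied by an error. The errors are positive and independent of each other and of the vector, but otherwise arbitrary, so they may erase all tail dependence from the data. Among vectors that are not asymptotically independent, we show that the measurements still determine the tail index $\alpha$ and the groups of variables that can be extreme together. If the moment of order $\alpha$ is infinite, they also determine the probabilities of these groups. This identifies the ancestral relation in positive linear, max-linear and other homogeneous structural equation models with any number of latent nodes.

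An angular measure and the measurements always determine the entire law of the vector, up to scale, if and only if each tail dependence component contains three jointly tail dependent variables. Under this criterion, vectors with unknown discrete angular measures are identified up to errors taking finitely many values. This last ambiguity disappears under a simple condition on the atoms, and for max-linear models with atomless factors of full support. For discrete angular measures, under boundedness and second-order conditions, the tail index and the group probabilities can be estimated at a polynomial rate.
\end{abstract}

\section{Introduction}

In a model with finitely many independent heavy-tailed factors, an extreme event is caused by one factor at a time. The angular measure is then discrete, with one atom per factor (Einmahl et al., 2012). If the variables are defined recursively along a directed acyclic graph (DAG), the atoms reveal the ancestors of each node. This holds for max-linear equations (Gissibl and Kl\"uppelberg, 2018), linear ones (Gnecco et al., 2021) and general homogeneous ones (Routh and Bai, 2026).

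Asenova and Segers (2022) ask what can be learned about the extremes of variables that are not observed. For a max-linear model on a tree of transitive tournaments with a unique source, they find the sets of nodes that may be latent without losing the edge weights. Krali et al.\ (2023) study hidden nodes in general DAGs. In both papers the remaining variables are recorded exactly, so their angular measure is available.

In a river network, even the gauged discharges are known only through imperfect measurements. We therefore consider the case where \emph{every} variable is latent. On some nodes we see nothing, and on the others, $v\in V$, we see
\begin{equation}\label{eq:Y}
Y_v=X_v\,\eps_v .
\end{equation}
The errors $\eps_v$ are positive and independent of each other and of $X$. Their laws are unknown and unrestricted, and there are no repeated measurements. If, for instance, the errors are regularly varying with a smaller index than $X$, then $Y$ inherits that index and is asymptotically independent. Its angular measure then says nothing about $X$.

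Earlier work on noisy max-linear networks restricts the noise. Buck and Kl\"uppelberg (2021) treat one-sided noise that propagates through the graph. Tran et al.\ (2024) treat directed trees with light-tailed noise, and Adams et al.\ (2025) a known DAG with lognormal noise. Outside extreme value theory, unknown errors can be removed with repeated measurements (Kotlarski, 1967) or a nonlinear regression structure (Schennach and Hu, 2013). Closest to the present paper is Gassiat et al.\ (2022), who deconvolve a multivariate signal from arbitrary noise with independent components. They need the Laplace transform of the signal to be entire, which excludes $\log X$ whenever $X$ is heavy-tailed. We borrow their way of eliminating the noise, their contrast function, and their idea of examining complex zeros, which we apply to the tail limit instead of the law.

Apart from one statement on max-linear models, our identification theorems assume nothing about $X$ outside its tail. There are four main results.
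\begin{enumerate}
\item Among vectors with some tail dependence, the law of $Y$ determines the tail index $\alpha$. If $\E X_u^\alpha=\infty$, as for Pareto or Fr\'echet tails, it determines the law of the set of variables that are extreme together with $X_u$ (Theorem~\ref{thm:tail}).
\item The angular measure of $X$ and the law of $Y$ always determine the whole law of $X$, up to scale, exactly when each tail dependence component contains a jointly tail dependent triple (Theorem~\ref{thm:bulk}).
\item Under that criterion, the angular measure need not be known if it is discrete and satisfies a condition on its atoms, or if the model is max-linear with atomless factors of full support (Theorem~\ref{thm:factor}). The graph, the number of latent nodes and the factor laws may all be unknown.
\item For discrete angular measures, under boundedness and second-order conditions, the quantities in the first result can be estimated at a polynomial rate (Theorem~\ref{thm:rate}).
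\end{enumerate}
The starting point is an exchange of errors. If two vectors can produce the same measurements, they also do so when each is given the margins of the other as errors. These new errors are as heavy as the signal in each coordinate. In a geometric mean of several coordinates, however, they are strictly lighter than a tail dependent signal, and Breiman's lemma applies.

Section~\ref{sec:def} introduces the models. Section~\ref{sec:tail} concerns the tail limit, Section~\ref{sec:ident} the full distribution, and Section~\ref{sec:est} estimation. A discussion follows, and the appendices contain the longer proofs.

\section{Notions and definitions}\label{sec:def}

\subsection{Regular variation and the angular measure}

Let $V$ be a set of $d\ge2$ nodes. For $W\subset V$, let $\Delta_W$ be the set of probability vectors on $V$ that vanish outside $W$, and let $e_v$ be the unit vectors. Products of vectors are coordinatewise. For vectors $y$ and $t$, put $y^t=\prod_v y_v^{t_v}$, with $0^0=1$.

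\begin{definition}
A random vector $X$ in $(0,\infty)^V$ is \emph{regularly varying} with index $\alpha>0$ if
\[
\frac{1}{a(x)}\,\P\bigl((X_v^\alpha/x)_{v\in V}\in\cdot\,\bigr)\longrightarrow\Lambda,\qquad x\to\infty,
\]
on continuity sets bounded away from the origin. Here $a$ is regularly varying with index $-1$, and $\Lambda$ is a measure on $[0,\infty)^V\setminus\{0\}$ with $\lambda_v:=\Lambda(y_v>1)\in(0,\infty)$ for all $v$.
\end{definition}

The measure $\Lambda$ is the image of $r^{-2}dr\,H(dw)$ under $(r,w)\mapsto rw$, where $H$ is the \emph{angular measure} on $\Delta_V$ (Resnick, 2007). Rescaling the coordinates so that all $\lambda_v=1$ gives the \emph{standardized} angular measure.

Let $\F_W=\{y\ge0:\supp y=W\}$. A set $W$ is \emph{charged} if $\Lambda(\F_W)>0$, and \emph{large} if it is charged and $|W|\ge3$. We call $X$ \emph{tail dependent} if some set of at least two nodes is charged. Join two nodes when they lie in a common charged set. The connected components of this graph are the \emph{tail dependence components}.

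Our main tool is the transform
\[
m_W(t)=\Lambda(y\in\F_W,\ y^t>1)=\int_{\F_W}w^t\,H(dw),\qquad t\in\Delta_W .
\]
It is continuous on $\Delta_W$, and positive if $W$ is charged. It determines $\Lambda$ on $\F_W$: for $u\in W$, it is the Laplace transform of the image of $w_uH(dw)$ under $w\mapsto(\log(w_v/w_u))_{v\in W\setminus u}$. Since $y\mapsto y^t$ is continuous and homogeneous,
\begin{equation}\label{eq:m}
\frac{\P(X^{\alpha t}>x)}{a(x)}\longrightarrow m(t):=\sum_{W\supset\supp t}m_W(t),\qquad t\in\Delta_V .
\end{equation}

Given $X_u>x$, the vector $X/X_u$ converges in law to the \emph{conditional tail limit} $A^{(u)}$. Its support is the set of variables that are extreme together with $X_u$, and has law
\[
p_u(W):=\P(\supp A^{(u)}=W)=m_W(e_u)/\lambda_u,\qquad W\ni u .
\]

\subsection{Structural equation models with heavy-tailed factors}\label{sec:sem}

We call $H$ \emph{discrete} if it has finitely many atoms. Multiplying each atom by its mass gives a vector $b_i=(b_{vi})_{v\in V}$, which we also call an atom. Then
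\begin{equation}\label{eq:disc}
m_W(t)=\sum_{i:\,\supp b_i=W}b_i^t .
\end{equation}

The main examples come from a DAG on a finite node set containing $V$. The nodes outside $V$ are not measured. Let
\begin{equation}\label{eq:sem}
X_v=f_v(X_{\pa(v)},Z_v),
\end{equation}
where $f_v$ is continuous and homogeneous of degree one on the nonnegative orthant, and positive except at the origin. This includes, with positive edge weights,
\[
X_v=\bigvee_{u\in\pa(v)}c_{uv}X_u\vee Z_v
\qquad\text{and}\qquad
X_v=\sum_{u\in\pa(v)}c_{uv}X_u+Z_v .
\]
The factors are positive and independent, with
\begin{equation}\label{eq:Z}
\P(Z_i^\alpha>x)\sim\kappa_i\,a(x),\qquad \kappa_i>0 .
\end{equation}
Solving \eqref{eq:sem} gives $X=(X_v)_{v\in V}=\Phi(Z)$ with $\Phi$ continuous and homogeneous. By continuous mapping, $X$ is regularly varying and \eqref{eq:disc} holds with $b_{vi}=\kappa_i\Phi_v(e_i)^\alpha$. To obtain the atoms, drop the zero vectors and add up the proportional ones. With $\Desc(i)$ denoting $i$ and its descendants,
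\begin{equation}\label{eq:supp}
\supp b_i=\Desc(i)\cap V .
\end{equation}

\subsection{Measurement errors}

An \emph{error vector} is a random vector in $(0,\infty)^V$ with independent coordinates. It is always independent of the vector that it multiplies.

\begin{definition}
Two vectors $X$ and $X'$ are \emph{confounded} if $X\eps\eqd X'\eps'$ for some error vectors $\eps$ and $\eps'$. They are \emph{equal up to scale} if $X'\eqd\sigma X$ for some constant $\sigma\in(0,\infty)^V$.
\end{definition}

Constants are errors, so equality up to scale is the best possible conclusion. Primes always refer to objects attached to $X'$. We write $M(t)=\E X^t$ and $M_v(s)=\E X_v^s$. These are finite for $t\ge0$ with $\sum_vt_v<\alpha$, and for $0\le s<\alpha$.

\section{Conditional tail limit under measurement errors}\label{sec:tail}

Let $\bar X$ be an error vector with the same margins as $X$.

\begin{lemma}[Exchange of errors]\label{lem:swap}
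For regularly varying $X$ and $X'$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $X$ and $X'$ are confounded;
\item for all $t\ge0$ with $\sum_vt_v<\alpha\wedge\alpha'$,
\begin{equation}\label{eq:swap}
M(t)\prod_vM_v'(t_v)=M'(t)\prod_vM_v(t_v);
\end{equation}
\item $X\bar X'\eqd X'\bar X$.
\end{enumerate}
\end{lemma}

\begin{thm}[Identifiability of the tail]\label{thm:tail}
Let $X$ and $X'$ be regularly varying, tail dependent and confounded.
\begin{enumerate}[label=(\roman*)]
\item We have $\alpha=\alpha'$, and $a/a'$ has a limit in $(0,\infty)$. From now on we take $a'=a$.
\item The functions $h_v(s)=M_v(\alpha s)/M'_v(\alpha s)$ extend to positive continuous functions on $[0,1]$, and
\begin{equation}\label{eq:main}
m_W(t)=m'_W(t)\prod_{v\in W}h_v(t_v),\qquad t\in\Delta_W,\ |W|\ge2 .
\end{equation}
In particular, $X$ and $X'$ charge the same sets of two or more nodes.
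\item If $\E X_u^\alpha=\infty$, then $h_u(1)=\lambda_u/\lambda_u'$ and $p_u=p_u'$.
\end{enumerate}
\end{thm}

Tail dependence must be required of $X'$ too, since $Y$ itself, measured without error, is always a competing explanation. The product in \eqref{eq:main} cannot be removed either. Let $\eta$ be any positive vector, independent of $X$, with a finite moment of order greater than $\alpha$. By the multivariate Breiman lemma (Basrak et al., 2002), $X\eta$ is regularly varying with transforms $m_W(t)\,\E\eta^{\alpha t}$.

This formula also shows that $X\eta$ and $X$ have the same $p_u$. The conclusions $\alpha=\alpha'$ and $p_u=p_u'$ therefore remain valid if the errors contain an additional independent factor $\eta$ of this kind, with arbitrarily dependent coordinates.

\begin{example}[The moment condition]
Let $Z$ and $\eta$ be independent with the same law, whose tail is asymptotic to $x^{-1}(\log x)^{-2}$. Then $\E Z<\infty$ and $\P(Z\eta>x)\sim2\,\E Z\;\P(Z>x)$ (Cline, 1986). One half of this probability is due to large values of $\eta$. The vectors $(Z,Z)$ and $(Z,Z\eta)$ are confounded, but $p_2(\{2\})$ equals $0$ for the first and $1/2$ for the second. So (iii) fails without the moment condition.
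\end{example}

\begin{cor}[Identifiability of the graph]\label{cor:graph}
In the class of all models \eqref{eq:Y}, \eqref{eq:sem}, \eqref{eq:Z} with $\E Z_i^\alpha=\infty$, the law of $Y$ determines the ancestral relation on $V$. Among those in which all nodes are measured, it also determines the standardized coefficients $b_{vi}/\lambda_v$.
\end{cor}

\begin{proof}
If one of two confounded vectors in the class is not tail dependent, its coordinates are independent by \eqref{eq:supp}. By \eqref{eq:swap}, so are those of the other, and $p_u(\{u\})=1$ for both. Otherwise Theorem~\ref{thm:tail} applies. In either case $p_u$ is determined. By \eqref{eq:supp}, $v\in\Desc(u)$ if and only if $\sum_{W\not\ni v}p_u(W)=0$. If all nodes are measured, the sets $\Desc(i)$ are distinct, so $b_{vi}/\lambda_v=p_v(\Desc(i))$ for $v\in\Desc(i)$.
\end{proof}

Suppose that all nodes are measured and there is at least one edge. Then $\alpha$ is determined too, and hence so are the numbers $\{(b_{vi}/\lambda_v)/(b_{ii}/\lambda_i)\}^{1/\alpha}$. In a linear model these are the total effects between the standardized variables, and a matrix inversion gives the DAG and its weights. In a max-linear model they are the maximal path products, which give the minimal DAG and its weights (Gissibl and Kl\"uppelberg, 2018).

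\section{Latent variables and identifiability of the distribution}\label{sec:ident}

\subsection{Identifiability criterion}

The functions $h_v$ depend on the entire marginal laws, yet they appear in a relation between tail limits. Information on the tail can therefore fix the whole distribution. The relevant condition is:
\begin{enumerate}[label=(C)]
\item every tail dependence component contains a large set.
\end{enumerate}
Equivalently, every component contains three nodes $u,v,w$ for which the limit of $\P(X_v>x,X_w>x\mid X_u>x)$ is positive.

\begin{thm}[The tail determines the rest]\label{thm:bulk}
For a standardized angular measure $H$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $H$ satisfies \textup{(C)};
\item any two confounded regularly varying vectors with standardized angular measure $H$ are equal up to scale.
\end{enumerate}
\end{thm}

Once the law of $X$ is known, so are the error laws. Indeed, the characteristic function of $\log X_v$ is the boundary value of a function holomorphic in a strip, so it vanishes on no interval.

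\subsection{Discrete angular measures}

For factor models we can dispense with knowing $H$. One obstruction remains: multiplying $X_v$ by a two-valued error keeps the angular measure discrete, but splits its atoms. Call two distinct atoms \emph{$v$-twins} if they have the same support $W\ni v$ and are proportional on $W\setminus v$. Consider the following conditions on every node $v$:
\begin{enumerate}[label=(T\arabic*)]
\item if $v$ lies in a large set, some atom whose support is large and contains $v$ has no $v$-twin;
\item if $v$ lies in no large set, each pair $\{u,v\}$ is the support of at most one atom.
\end{enumerate}
They hold when the atoms have distinct supports. They also hold, together with (C), when $d\ge3$ and exactly one atom has support $V$. This covers every model \eqref{eq:sem} with $d\ge3$ whose DAG has a unique source that is measured, whichever other nodes are latent.

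A \emph{continuous max-linear vector} is one of the form $X_v=\bigvee_i\beta_{vi}Z_i$, where $(\beta_{vi})$ is a finite nonnegative matrix without zero rows. The factors are positive and independent, satisfy \eqref{eq:Z}, and have continuous, strictly increasing distribution functions on $(0,\infty)$.

\begin{thm}[Identifiability of factor models]\label{thm:factor}
Let $X$ and $X'$ be regularly varying, tail dependent and confounded, with discrete angular measures.
\begin{enumerate}[label=(\roman*)]
\item If $X$ satisfies \textup{(C)}, then $X\eta\eqd X'\eta'$ for some error vectors taking finitely many values.
\item If $X$ satisfies \textup{(C)} and both vectors satisfy \textup{(T1)--(T2)}, they are equal up to scale.
\item If $X$ satisfies \textup{(C)} and both vectors are continuous max-linear, they are equal up to scale.
\item If $\E X_v^\alpha=\infty$ for all $v$ and both vectors satisfy \textup{(T1)--(T2)}, they have the same standardized angular measure, whether or not \textup{(C)} holds.
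\end{enumerate}
\end{thm}

\begin{example}[A latent confounder]
Take the linear model on the chain $1\to2\to3$, with an unmeasured node $0$ pointing to all three nodes. Only $b_0$ and $b_1$ have full support. The ratios $\Phi_v(e_0)/\Phi_v(e_1)$ for $v=1,2,3$ are
\[
c_{01},\qquad c_{01}+\frac{c_{02}}{c_{12}},\qquad c_{01}+\frac{c_{02}}{c_{12}}+\frac{c_{03}}{c_{12}c_{23}} .
\]
They are distinct, so $b_0$ and $b_1$ are not twins. For all positive weights, the law of $(X_1,X_2,X_3)$ is thus identified up to scale among all tail dependent vectors with a discrete angular measure satisfying (T1)--(T2).
\end{example}

We return to the setting of Asenova and Segers (2022). A tree of transitive tournaments is a connected DAG whose skeleton is a block graph. Their parameter space $\mathring\Theta_*$ consists of the edge weights $\theta$ for which shortest paths are the only paths of maximal weight and the innovation scales can be chosen positive so that the max-linear coefficient matrix $B_\theta$ has unit row sums. Their Proposition~4.2 concerns a graph with a unique source and unit-Fr\'echet factors. It states that $\theta$ is identifiable from the law of the observed subvector, or equivalently from its angular measure, if and only if every latent node has at least two children and is the source of some maximal tournament.

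\begin{cor}
Fix a tree of transitive tournaments with a unique source and at least three measured nodes. Let $X$ be continuous max-linear with coefficients $B_\theta$, $\theta\in\mathring\Theta_*$, and with unknown factor laws satisfying \eqref{eq:Z} for $\alpha=\kappa_i=1$. Then $\theta$ is identifiable from the law of $Y$ if and only if every unmeasured node has at least two children and is the source of some maximal tournament.
\end{cor}

\begin{proof}
The source is an ancestor of all other nodes, so (C) holds. By Theorem~\ref{thm:factor}(iii), the law of $Y$ determines the standardized angular measure, which is the same as for unit-Fr\'echet factors. The cited proposition gives sufficiency. It also gives necessity, by taking unit-Fr\'echet factors and $\eps_v=1$.
\end{proof}

\section{Estimation}\label{sec:est}

The proof of Lemma~\ref{lem:swap} uses analytic continuation, and deconvolution can be logarithmically slow even for a known error law. The tail parameters nevertheless admit polynomial rates.

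Let $T_W=\{t\in\Delta_W:t_v\ge1/(2d)\text{ for }v\in W\}$. For $K\ge1$, let $\mathcal P_K$ be the set of laws of tail dependent, regularly varying vectors with $a(x)=1/x$ and a discrete angular measure, such that:
\begin{enumerate}[label=(R\arabic*)]
\item $1/K\le\alpha\le K$ and $\E X_v^{-1/K}\le K$ for all $v$;
\item there are at most $K$ atoms, with nonzero entries in $[1/K,K]$;
\item $|x^\alpha\,\P(X^t>x)-m(t)|\le Kx^{-1/K}$ for $x\ge1$ and $t\in\bigcup_WT_W$.
\end{enumerate}

A tail dependent linear or max-linear model belongs to some $\mathcal P_K$ if its factors have a finite negative moment and $\P(Z_i>x)=\kappa_ix^{-\alpha}(1+O(x^{-\rho}))$ for some $\rho>0$. To see (R3), note that the second largest factor exceeds $x^{2/3}$ with probability $O(x^{-4\alpha/3})$. Otherwise, if the largest factor $Z_i$ is at least of order $x$, H\"older continuity gives $X^t=Z_i\{\Phi(e_i)^t+O(x^{-1/(6d)})\}$.

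Let $\hat\psi$ be the empirical characteristic function of $n$ independent copies of $\log Y$. For a candidate law $P'$, let $\varphi'$ be the characteristic function of $\log X'$. With subscripts denoting margins, put
\[
D(P',\hat\psi)=\Bigl\|\hat\psi\prod_v\varphi'_v-\varphi'\prod_v\hat\psi_v\Bigr\|_2 ,
\]
where the norm refers to the uniform distribution on $[-1,1]^V$. Let $\hat P\in\mathcal P_K$ minimize this up to $1/n$. It can be chosen measurably from a countable subset whose characteristic functions are uniformly dense on the cube. Write $\hat\alpha$ and $\hat p_u$ for its parameters. The estimator uses no information on the errors.

\begin{thm}[Polynomial rate]\label{thm:rate}
Let the law of $X$ belong to $\mathcal P_K$ and let $\eps$ be any error vector. Choose $r\in(0,1]$ such that $|\E\eps_v^{\mathrm is}|\ge1/2$ for $|s|\le r$ and all $v$. There are $c,C>0$, depending only on $d$, $K$ and $r$, such that for all $n$ and $x\ge1$, with probability at least $1-e^{-x}$,
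\[
|\hat\alpha-\alpha|+\sum_u\sum_{W\ni u}|\hat p_u(W)-p_u(W)|\le C\,(x/n)^c .
\]
\end{thm}

In $\mathcal P_K$, each $p_u(W)$ is either zero or at least $K^{-3}$. Taking $x$ to be a small multiple of $n$, the charged sets are recovered exactly, except with exponentially small probability. So is the ancestral relation of Corollary~\ref{cor:graph}.

\section{Discussion}

Independent multiplicative errors can remove tail dependence from the extremes of the data, but not from their joint distribution. For the factor models of Theorem~\ref{thm:factor}(ii)--(iii), three jointly extreme variables per component do the work of repeated measurements. Every scale-invariant feature that is identifiable from exact observations is then identifiable from noisy ones.

The multiplicative form of the errors and their independence from the signal are essential to our proofs. Theorem~\ref{thm:rate} covers $\alpha$ and the $p_u$, and hence the standardized angular measure when the atoms have distinct supports. It gives no rate for the full distribution. Its exponent may be small and is not claimed to be optimal, and we have not addressed the computation of the estimator.

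\appendix

\section{Proofs for Section~\ref{sec:tail}}

\subsection{Proof of Lemma~\ref{lem:swap}}

Assume (i). Let $\varphi$ and $\chi_v$ be the characteristic functions of $\log X$ and $\log\eps_v$. Then $\varphi\prod_v\chi_v=\varphi'\prod_v\chi'_v$ and $\varphi_v\chi_v=\varphi'_v\chi'_v$. Multiplying the first identity by $\prod_v\varphi_v'$ and using the second gives
\[
\Bigl(\varphi\prod_v\varphi'_v-\varphi'\prod_v\varphi_v\Bigr)\prod_v\chi_v=0 .
\]
So the bracket vanishes near the origin. For $t\in\Delta_V$, the function
\begin{equation}\label{eq:Q}
Q_t(z)=M(zt)\prod_vM'_v(zt_v)-M'(zt)\prod_vM_v(zt_v)
\end{equation}
is holomorphic for $0<\Re z<\alpha\wedge\alpha'$, continuous up to the imaginary axis, and zero on a segment of that axis. By Schwarz reflection and the identity theorem, it vanishes identically. This is (ii).

The two sides of \eqref{eq:swap} are the Laplace transforms of $\log(X\bar X')$ and $\log(X'\bar X)$. Their equality on an open set gives (iii). Finally, (iii) implies (i) by definition. \qed

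\subsection{Proof of Theorem~\ref{thm:tail}}

We use the lemma of Breiman (1965) in the following form. Let $\zeta,\xi\ge0$ be independent, with $\P(\zeta>x)/a(x)\to L\in[0,\infty)$ and $\E\xi^q<\infty$ for some $q>1$. Then $\P(\zeta\xi>x)/a(x)\to L\,\E\xi$. The case $L=0$ follows from the usual one by stochastic comparison.

(i) Let $t\in\Delta_V$ not be a vertex. By Lemma~\ref{lem:swap},
\begin{equation}\label{eq:scalar}
X^{\alpha t}\,(\bar X')^{\alpha t}\eqd (X')^{\alpha t}\,\bar X^{\alpha t}.
\end{equation}
Since $\max_vt_v<1$, we have $\E(\bar X^{\alpha t})^q=\prod_vM_v(q\alpha t_v)<\infty$ for some $q>1$. By tail dependence we can choose $t$ with $m(t)>0$. By \eqref{eq:m}, the left side of \eqref{eq:scalar} then has no finite moment of order greater than one. If $\alpha<\alpha'$, the right side has such a moment. Thus $\alpha\ge\alpha'$, and $\alpha=\alpha'$ by symmetry.

Let $S_t$ be the common survival function in \eqref{eq:scalar}. For every $t$ that is not a vertex, Breiman's lemma gives
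\begin{equation}\label{eq:two}
\frac{S_t(x)}{a(x)}\to m(t)\prod_vM'_v(\alpha t_v),\qquad
\frac{S_t(x)}{a'(x)}\to m'(t)\prod_vM_v(\alpha t_v).
\end{equation}
Choosing $t$ with $m(t)>0$ shows that $a/a'$ has a finite limit. Choosing $t$ with $m'(t)>0$ shows that $a'/a$ has one too.

(ii) Take $a'=a$. The ratio $\P(X_v^\alpha>x)/\P((X_v')^\alpha>x)$ tends to $\lambda_v/\lambda'_v$, so the two moments of order $\alpha$ are both finite or both infinite. If they are finite, $h_v(s)$ tends to their ratio as $s\uparrow1$. If they are infinite, then
\[
M_v(\alpha s)=\int_0^\infty sx^{s-1}\,\P(X_v^\alpha>x)\,dx\longrightarrow\infty,
\]
while the integral over any bounded interval stays bounded. The same holds for $X'$, so $h_v(s)\to\lambda_v/\lambda'_v$. In both cases $h_v$ is positive and continuous on $[0,1]$, with $h_v(0)=1$.

For $t$ in the relative interior of $\Delta_W$ with $|W|\ge2$, \eqref{eq:two} says that
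\[
\sum_{U\supset W}\Bigl(m_U(t)-m'_U(t)\prod_vh_v(t_v)\Bigr)=0 .
\]
Argue by downward induction on $|W|$. The terms with $U\ne W$ vanish by the induction hypothesis, so the term $U=W$ vanishes. By continuity it vanishes on all of $\Delta_W$. This proves \eqref{eq:main}.

(iii) The value of $h_u(1)$ was found above. Taking $t=e_u$ in \eqref{eq:main} gives $p_u(W)=p'_u(W)$ for $|W|\ge2$. The case $W=\{u\}$ follows because probabilities sum to one. \qed

\section{Proofs and additional results for Section~\ref{sec:ident}}

Put $g_v=\log h_v$. This function is continuous on $[0,1]$ and real-analytic on $(0,1)$, with $g_v(0)=0$. Replacing $X'$ by $\sigma X'$ multiplies $m'_W(t)$ by $\sigma^{\alpha t}$ and divides $h_v(s)$ by $\sigma_v^{\alpha s}$.

\subsection{Auxiliary results}

The first lemma uses the same functional equation as Kotlarski (1967).

\begin{lemma}\label{lem:pex}
In the setting of Theorem~\ref{thm:tail}, suppose that \textup{(C)} holds and $m_W=m'_W$ whenever $|W|\ge2$. Then $X\eqd X'$.
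\end{lemma}

\begin{proof}
By \eqref{eq:main}, $\sum_vg_v(t_v)=0$ on $\Delta_W$ for every charged $W$ with $|W|\ge2$. For distinct $u,v,w$ in a large set, and $s,r\ge0$ with $s+r\le1$, we get
\[
g_u(s)+g_v(r)=-g_w(1-s-r)=g_u(s+r)=g_v(s+r).
\]
So $g_u=g_v$ is additive and continuous, hence linear. Taking $t=e_u$ gives $g_u(1)=0$, so $g_u=0$.

If $g_u=0$ and $v$ shares a charged set with $u$, then $g_v(s)=-g_u(1-s)=0$. By (C), all $g_v$ vanish. Now \eqref{eq:swap} gives $M=M'$ on an open set.
\end{proof}

For a discrete angular measure, \eqref{eq:disc} extends $m_W$ to an entire function on $L_W=\{t\in\mathbb C^W:\sum_vt_v=1\}$. If $W$ is charged, this function is positive at all real points. Let $\partial_{vu}$ be the derivative in the direction $e_v-e_u$.

\begin{lemma}\label{lem:mero}
In the setting of Theorem~\ref{thm:factor}, let $v$ lie in a large set.
\begin{enumerate}[label=(\alph*)]
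\item The derivative of $g_v$ extends to a meromorphic function $G_v$ on $\mathbb C$ without real poles.
\item The function $h_v$ is a ratio of two finite sums $\sum_j\pi_je^{\rho_js}$ with $\pi_j>0$ and $\rho_j\in\mathbb R$.
\item If both vectors satisfy \textup{(T1)}, then $G_v$ is entire.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W\ni v$ be large, let $u,w$ be two other nodes of $W$, and put $f=m_W/m'_W$.

(a) Write $G_v$ for the derivative of $g_v$ on $(0,1)$. In the interior of $\Delta_W$, \eqref{eq:main} gives
\begin{equation}\label{eq:logder}
\frac{\partial_{vu}f(t)}{f(t)}=G_v(t_v)-G_u(t_u).
\end{equation}
Move $t$ from an interior point along the complex line with direction $e_v-e_w$. Then $t_u$ stays fixed, and the left side is meromorphic in $t_v$ without real poles. This proves (a). By the identity theorem, \eqref{eq:logder} holds between meromorphic functions on $L_W$. Likewise, the $g_j$ with $j\in W$ extend to $\mathbb R$, and $\log f(t)=\sum_jg_j(t_j)$ at all real points of $L_W$.

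(b) Write $f(s,r)$ for the value of $f$ at $se_v+re_u+(1-s-r)e_w$. At this point,
\[
m_W=\sum_ib_{wi}\,(b_{vi}/b_{wi})^s\,(b_{ui}/b_{wi})^r,
\]
the sum being over the atoms with support $W$. As $r\to\infty$, the terms with maximal $b_{ui}/b_{wi}$ dominate, and similarly for $m_W'$. Hence $f(s,r)/f(0,r)$ converges to a ratio $R(s)$ of the required form. On the other hand,
\[
\log\frac{f(s,r)}{f(0,r)}=g_v(s)+\{g_w(1-s-r)-g_w(1-r)\}.
\]
The term in braces therefore tends to $\log R(s)-g_v(s)$ for each real $s$. As a limit of increments, this function of $s$ is additive. It is also continuous, hence linear. Thus $h_v(s)=R(s)e^{\rho s}$ for some real $\rho$.

(c) Suppose that $z$ is a pole of $G_v$, and let $L=\{t\in L_W:t_v=z\}$. For $t$ in a dense subset of $L$, two properties hold. First, $t_u$ is not a pole of $G_u$; here we use that $t_u$ is not constant on $L$, since $|W|\ge3$. Second, $m_Wm'_W$ does not vanish identically on the line $t+\mathbb C(e_v-e_u)$, since these lines fill $L_W$.

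By \eqref{eq:logder}, the logarithmic derivative of $f$ along such a line is $G_v(z+\zeta)-G_u(t_u-\zeta)$. So the pole of $G_v$ is simple, and its nonzero residue is the order of $f$ at $\zeta=0$. If the residue is positive, then $m_W(t)=0$, and by density $m_W$ vanishes on $L$. This holds for \emph{every} large $W\ni v$, because the residue does not depend on $W$.

On $L$, each term $b_i^t$ of $m_W$ is the exponential of an affine function. Two terms are proportional only if the atoms are $v$-twins, and non-proportional exponentials are linearly independent. For the set $W$ provided by (T1), the term of the atom without a twin cannot cancel, a contradiction. A negative residue contradicts (T1) for $X'$ in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bulk}}

\emph{Sufficiency of \textup{(C)}.} Both vectors are tail dependent, so Theorem~\ref{thm:tail} applies. Rescale $X'$ so that $\lambda'_v=\lambda_v$ for all $v$. Then $\Lambda'=\Lambda$, and Lemma~\ref{lem:pex} concludes.

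\smallskip
\emph{Necessity of \textup{(C)}.} Let $V_0$ be a component without a large set, and take $\alpha=1$. We construct a signed ``error law'' that preserves $\Lambda$, and then a law of $X$ that remains positive when this error is applied.

\smallskip
\emph{Step 1.} Write $*$ for multiplicative convolution, with unit $\delta_1$, and $\hat\mu(t)=\int y^t\mu(dy)$. The norm $\|\mu\|=\int(1\vee\max_vy_v)^2\,|\mu|(dy)$ is submultiplicative. Let $\nu$ be the finitely supported signed measure on $(0,\infty)$ with
\[
\hat\nu(s)=\frac{\sinh(2s-1)}{\sinh1}-\frac{\sinh(4s-2)}{\sinh2}.
\]
Then $\hat\nu(0)=\hat\nu(1)=0$ and $\hat\nu(s)+\hat\nu(1-s)=0$, and $\hat\nu$ is not linear. For $\tau>0$, let $\gamma_v$ be the convolution exponential of $\tau\nu$ if $v\in V_0$, and $\delta_1$ otherwise. Each $\gamma_v$ has total mass one. Put $\gamma_W=\bigotimes_{v\in W}\gamma_v$ and $\gamma=\gamma_V$. Take $\tau$ so small that $\|\gamma-\delta_1\|<1$ and $\|\gamma_v-\delta_1\|<1$ for all $v$.

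A charged set $W$ is either disjoint from $V_0$, or contained in $V_0$ with at most two nodes. In both cases $\hat\gamma_W=1$ on $\Delta_W$. Let $\Lambda_W$ be the restriction of $\Lambda$ to $\F_W$, viewed as a measure on $(0,\infty)^W$. The homogeneous signed measure $\Lambda_W*\gamma_W$ has transform $m_W\hat\gamma_W=m_W$. Therefore
\begin{equation}\label{eq:fix}
\Lambda_W*\gamma_W=\Lambda_W,\qquad \Lambda*\gamma=\Lambda .
\end{equation}

\emph{Step 2.} For a positive measure $R$ of finite norm, put $R^\sharp=\sum_{j\ge0}|\gamma-\delta_1|^{*j}*R$. It has finite norm, and
\begin{equation}\label{eq:sharp}
R^\sharp*\gamma\ \ge\ R^\sharp-R^\sharp*|\gamma-\delta_1|=R .
\end{equation}
The same construction in one dimension, followed by normalization, gives probability measures $N_v$ of finite norm with $N_v*\gamma_v\ge0$.

Split $\Lambda_W=\Lambda_W^>+\Lambda_W^\le$ according to whether $\max_vy_v>1$, and define the finite measure
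\[
P_0=\sum_W\Lambda_W^>\otimes\bigotimes_{v\notin W}N_v
\]
on $(0,\infty)^V$. It satisfies $xP_0(x\,\cdot)\to\Lambda$. The negative part of $\Lambda_W^>*\gamma_W$ is a finite measure. By \eqref{eq:fix} it is bounded by $\Lambda_W^\le*|\gamma_W|$, which integrates $(\max_vy_v)^2$. Hence the negative part $R$ of $P_0*\gamma$ has finite norm.

\smallskip
\emph{Step 3.} Let $P$ be $P_0+R^\sharp$, normalized to have mass one. By \eqref{eq:sharp}, $P'=P*\gamma$ is also a probability measure. Since $R^\sharp$ has finite second moments, $xP(x\,\cdot)$ converges to a multiple of $\Lambda$. As $xP(\max_vy_v>x)$ is bounded, dominated convergence and \eqref{eq:fix} give the same limit for $P'$. So $X\sim P$ and $X'\sim P'$ both have standardized angular measure $H$. Moreover,
\[
M'(t)=M(t)\prod_{v\in V_0}e^{\tau\hat\nu(t_v)} .
\]
This implies \eqref{eq:swap}, so the vectors are confounded. They are not equal up to scale, because $\hat\nu$ is not linear. \qed

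\subsection{Proof of Theorem~\ref{thm:factor}}

\emph{Part (i).} The ratios in Lemma~\ref{lem:mero}(b) form a class closed under products, reciprocals and the substitution $s\mapsto1-s$. If $u$ and $v$ are distinct nodes of a charged set $W$, then
\[
h_v(s)=\frac{(m_W/m'_W)(se_v+(1-s)e_u)}{h_u(1-s)} .
\]
By (C), every $h_v$ is therefore in the class. Since $h_v(0)=1$, we can write $h_v(s)=\E(\eta'_v)^{\alpha s}/\E\eta_v^{\alpha s}$ for positive variables $\eta_v,\eta_v'$ with finitely many values. By \eqref{eq:swap}, $X\eta\eqd X'\eta'$.

\smallskip
\emph{Parts (ii) and (iv).} Let $W$ be charged with $|W|\ge2$. We claim that $\log(m_W/m'_W)$ is affine on $\Delta_W$.

If some node of $W$ lies in no large set, then $|W|=2$. By (T2), $m_W$ and $m'_W$ each have a single term, and the claim follows. Otherwise, by Lemma~\ref{lem:mero}(c), all $g_v$ with $v\in W$ extend to entire functions. On any complex line through two points of $\Delta_W$, the functions $m_W$ and $m'_W$ then have the same zeros, with multiplicities. Both are of exponential type. By Hadamard's factorization theorem, their ratio is the exponential of an affine function on that line. This proves the claim.

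The value of $m_W/m'_W$ at $e_v$ is $h_v(1)$, so
\[
m_W(t)=m'_W(t)\prod_vh_v(1)^{t_v}.
\]
Replace $X'$ by $\sigma X'$ with $\sigma_v^\alpha=h_v(1)$. Then $m_W=m'_W$ whenever $|W|\ge2$, and (ii) follows from Lemma~\ref{lem:pex}. Under the assumptions of (iv), Theorem~\ref{thm:tail}(iii) shows that this rescaling also makes $\lambda'_v=\lambda_v$. The measures $\Lambda$ and $\Lambda'$ then agree off the axes and have the same margins, so they are equal.

\smallskip
\emph{Part (iii).} Take $\eta,\eta'$ from (i) and fix $u\in V$. By \eqref{eq:swap}, it suffices to show that $X_u$ and $X'_u$ are equal up to scale. Choose another node $v$ that shares a charged set with $u$. In both models, $u$ and $v$ have a common factor. After rescaling, we may assume that the smallest values of $\eta_u,\eta'_u$ and the largest values of $\eta_v,\eta'_v$ are all equal to one.

Let $F_i$ be the distribution function of $\log Z_i$. That of $(\log X_u,\log X_v)$ is
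\[
\Gamma(x,y)=\prod_iF_i\bigl((x-\log\beta_{ui})\wedge(y-\log\beta_{vi})\bigr).
\]
Let $\delta$ be the minimum of $\log(\beta_{ui}/\beta_{vi})$ over the common factors, and $I$ the set of factors attaining it. With $\Gamma_u$ the first margin of $\Gamma$, put
\[
F(x)=\prod_{i\in I}F_i(x-\log\beta_{ui}),\qquad A=\Gamma_u/F,\qquad B(y)=\prod_{i:\,\beta_{ui}=0}F_i(y-\log\beta_{vi}).
\]
These functions are positive, and $F$ increases strictly from $0$ to $1$. The difference $J(x,y)=\Gamma_u(x)B(y)-\Gamma(x,y)$ vanishes for $x-y\le\delta$. On a thin strip $\delta<x-y<\delta+\epsilon$, it equals
\[
A(x)B(y)\{F(x)-F(y+\delta)\}>0 .
\]

Let a tilde denote additive convolution with the law of the corresponding log-errors, so that $\tilde\Gamma(x,y)=\tilde\Gamma_u(x)\tilde B(y)-\tilde J(x,y)$. By our normalization, every value of $(\eta_u,\eta_v)$ other than $(1,1)$ strictly decreases the difference of the arguments of $J$. Hence $\tilde J=0$ for $x-y\le\delta$, and $\tilde J=\pi J$ on a thinner strip, where $\pi=\P(\eta_u=\eta_v=1)>0$. The same holds with primes.

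We know that $\tilde\Gamma=\tilde\Gamma'$, and so $\tilde\Gamma_u=\tilde\Gamma'_u>0$. Taking $x$ far below $y$ gives $\tilde B=\tilde B'$, and therefore $\tilde J=\tilde J'$. It follows that $\delta=\delta'$ and that, on a thin strip,
\[
\pi A(x)B(y)\{F(x)-F(y+\delta)\}=\pi'A'(x)B'(y)\{F'(x)-F'(y+\delta)\}.
\]
For $x$ in any short interval we can insert two different values of $y$. This shows that, on that interval,
\[
A'F'=q_1A+q_2AF,\qquad A'=q_3A+q_4AF
\]
for some constants $q_j$. The functions $A$ and $AF$ are linearly independent on every interval. So the constants agree on overlapping intervals, and the identities hold on $\mathbb R$.

Thus $F'(q_3+q_4F)=q_1+q_2F$. Letting $x\to-\infty$ gives $q_1=0$, that is, $\Gamma'_u=q_2\Gamma_u$. Letting $x\to\infty$ gives $q_2=1$. \qed

\section{Proofs and additional results for Section~\ref{sec:est}}

We use the two-constants theorem (Ransford, 1995) in the following form. If a holomorphic function is bounded by one on a rectangle and by $\delta$ on a segment inside it, then it is bounded by $\delta^c$ on any given compact subset. The exponent $c>0$ is a lower bound for a harmonic measure and depends only on the geometry. Below, $c$ and $C$ depend only on $d,K,r$ and may change from line to line.

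\begin{lemma}[Stability]\label{lem:stab}
For two laws in $\mathcal P_K$, let $\delta$ be the supremum of $|\varphi\prod_v\varphi'_v-\varphi'\prod_v\varphi_v|$ over $[-r,r]^V$. Then
\[
|\alpha-\alpha'|+\sum_u\sum_{W\ni u}|p_u(W)-p'_u(W)|\le C\delta^c .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: continuation past the pole.} For $t\in T_W$ and $-1/K<\Re z<\alpha$,
\[
M(zt)=\E(X^t\wedge1)^z+\frac{z\,m(t)}{\alpha-z}+z\int_1^\infty x^{z-1}\{\P(X^t>x)-m(t)x^{-\alpha}\}\,dx .
\]
By (R1)--(R3), $R_t(z)=(\alpha-z)M(zt)$ extends holomorphically to $-1/K<\Re z<\alpha+1/K$, with $R_t(\alpha)=\alpha\,m(t)$. It is bounded by $C$ for $-1/(2K)\le\Re z\le\alpha+1/(2K)$ and $|\operatorname{Im}z|\le2$. In particular,
\[
k_v(s):=(1-s)M_v(\alpha s)=R_{e_v}(\alpha s)/\alpha
\]
is holomorphic and bounded by $C$ on a fixed neighbourhood of $[0,1]$, with $k_v(0)=1$ and $k_v(1)=\lambda_v$.

\smallskip
\emph{Step 2: comparison of the poles.} Assume $\alpha\le\alpha'$ and let $t\in T_W$ with $|W|\ge2$. Put $\rho=1/(4dK)$ and
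\[
\Omega=\{z:-\rho<\Re z<\alpha+\rho,\ |\operatorname{Im}z|<2\}.
\]
On $\Omega$ we have $\Re(zt_v)\le\alpha-\rho$, since $t_v\le1-1/(2d)$. The functions
\[
N(z)=R_t(z)\prod_vM'_v(zt_v),\qquad N'(z)=R'_t(z)\prod_vM_v(zt_v)
\]
are therefore holomorphic and bounded by $C$ on $\Omega$. With $Q_t$ from \eqref{eq:Q}, let
\[
\Psi(z)=(\alpha'-z)N(z)-(\alpha-z)N'(z)=(\alpha-z)(\alpha'-z)Q_t(z).
\]
Then $|\Psi|\le C\delta$ on the segment $[-\mathrm ir,\mathrm ir]$. By the two-constants theorem, $|\Psi|\le C\delta^c$ on the disc $|z-\alpha|\le\rho/2$, uniformly in $\alpha\in[1/K,K]$. By Cauchy's estimate, the same bound holds for $d\Psi/dz$ at $\alpha$.

We have $\Psi(\alpha)=(\alpha'-\alpha)\,\alpha\,m(t)\prod_vM'_v(\alpha t_v)$. The product is bounded below, by (R1) and Jensen's inequality. Choosing $W$ charged by $X$ makes $m(t)\ge1/K$. Hence $\alpha'-\alpha\le C\delta^c$.

For any $W$ with $|W|\ge2$, the derivative of $\Psi$ at $\alpha$ is $N'(\alpha)-N(\alpha)+O(\alpha'-\alpha)$. So $|N(\alpha)-N'(\alpha)|\le C\delta^c$. We may replace $R'_t(\alpha)$ by $\alpha\,m'(t)$, and $M'_v(\alpha t_v)$ by $M'_v(\alpha't_v)$, at a cost $O(\alpha'-\alpha)$. Multiplying by $\alpha^{-1}\prod_v(1-t_v)$ then gives
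\begin{equation}\label{eq:approx}
\Bigl|m(t)\prod_vk'_v(t_v)-m'(t)\prod_vk_v(t_v)\Bigr|\le C\delta^c,\qquad t\in T_W,\ |W|\ge2 .
\end{equation}

\emph{Step 3: continuation to the vertices.} Put
\[
E_W(t)=m_W(t)\prod_vk'_v(t_v)-m'_W(t)\prod_vk_v(t_v).
\]
By (R2) and Step~1, it is holomorphic and bounded by $C$ on a fixed complex neighbourhood of $\Delta_W$. We show by downward induction that $|E_W|\le C\delta^c$ on $\Delta_W$ for $|W|\ge2$.

The expression in \eqref{eq:approx} is $\sum_{U\supset W}E_U(t)$, so the induction hypothesis gives the bound on $T_W$. The first half of the segment from the barycentre of $\Delta_W$ to any point of $\Delta_W$ lies in $T_W$. The two-constants theorem, applied in the parameter of this segment, extends the bound to its endpoint. This completes the induction.

At $t=e_u$ we obtain $|m_W(e_u)\lambda'_u-m'_W(e_u)\lambda_u|\le C\delta^c$. Since $\lambda_u,\lambda'_u\ge1/K$, this bounds $|p_u(W)-p'_u(W)|$ for $|W|\ge2$. The case $W=\{u\}$ follows by summation.
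\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $P$ be the law of $X$, let $\psi=\varphi\prod_v\chi_v$ be the characteristic function of $\log Y$, and put
\[
\xi_n=\|\hat\psi-\psi\|_2+\sum_v\|\hat\psi_v-\psi_v\|_2 .
\]
Then $\E\xi_n\le(d+1)/\sqrt n$, and changing one observation changes $\xi_n$ by at most $2(d+1)/n$. By the bounded differences inequality, $\xi_n\le C\sqrt{x/n}$ with probability at least $1-e^{-x}$.

Characteristic functions are bounded by one, so $|D(P',\hat\psi)-D(P',\psi)|\le\xi_n$ for every $P'$. Moreover,
\[
D(P',\psi)=\Bigl\|\Bigl(\varphi\prod_v\varphi'_v-\varphi'\prod_v\varphi_v\Bigr)\prod_v\chi_v\Bigr\|_2 .
\]
Thus $D(P,\psi)=0$ and $D(\hat P,\psi)\le2\xi_n+1/n$.

Take $P'=\hat P$. On $[-r,r]^V$ we have $|\prod_v\chi_v|\ge2^{-d}$. The bracket is Lipschitz with constant $C$, because $\E|\log X_v|\le C$ throughout $\mathcal P_K$. Its supremum over that cube therefore satisfies
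\[
\delta\le C\,D(\hat P,\psi)^{2/(d+2)} .
\]
Lemma~\ref{lem:stab} completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adams, M., Ferry, K. and Yoshida, R. (2025). Inference for max-linear Bayesian networks with noise. arXiv:2505.00229.

Asenova, S. and Segers, J. (2022). Max-linear graphical models with heavy-tailed factors on trees of transitive tournaments. arXiv preprint.

Basrak, B., Davis, R.~A. and Mikosch, T. (2002). Regular variation of GARCH processes. \emph{Stochastic Process. Appl.} 99.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.} 10.

Buck, J. and Kl\"uppelberg, C. (2021). Recursive max-linear models with propagating noise. \emph{Electron. J. Stat.} 15.

Cline, D.~B.~H. (1986). Convolution tails, product tails and domains of attraction. \emph{Probab. Theory Related Fields} 72.

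Einmahl, J.~H.~J., Krajina, A. and Segers, J. (2012). An M-estimator for tail dependence in arbitrary dimensions. \emph{Ann. Statist.} 40.

Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50.

Gissibl, N. and Kl\"uppelberg, C. (2018). Max-linear models on directed acyclic graphs. \emph{Bernoulli} 24.

Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. \emph{Ann. Statist.} 49.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20.

Krali, M., Davison, A.~C. and Kl\"uppelberg, C. (2023). Heavy-tailed max-linear structural equation models in networks with hidden nodes. arXiv:2306.15356.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

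Resnick, S.~I. (2007). \emph{Heavy-Tail Phenomena}. Springer.

Routh, V. and Bai, S. (2026). Heavy tailed homogeneous structural causal models. arXiv:2604.04118.

Schennach, S.~M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} 108.

Tran, N.~M., Buck, J. and Kl\"uppelberg, C. (2024). Estimating a directed tree for extremes. \emph{J. R. Stat. Soc. Ser. B} 86.

\endgroup
\end{document}
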